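# Reconstructing a distribution when users keep their privacy levels to themselves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under free-will privacy, each user obfuscates her datum at a privacy level of her own choice. The known estimators for this setting must be told the levels, or at least the average mechanism. We ask whether the original distribution can be reconstructed when the collector knows only the family of mechanisms and an interval containing the levels. The alphabet is fixed, of size $k$, and there are $n$ users. For $k$-RR and for truncated geometric mechanisms, reconstruction is impossible. For the untruncated planar geometric mechanism, the minimax error is $n^{-1/2+o(1)}$, even if users choose their levels as functions of their secrets. For the untruncated linear geometric mechanism with $k\ge3$, such choices make reconstruction impossible. If the levels are independent of the secrets, its minimax error is $n^{-\gamma_k/2+o(1)}$, where $\gamma_k=\Theta(1/k)$ is determined by an explicit harmonic measure. A linear program attains this exponent, and also the optimal local exponent at every distribution of full support.

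## 1. Introduction

ElSalamouny and Palamidessi [1] study a local privacy model in which every user picks her own mechanism. Their most accurate estimator, the generalized iterative Bayesian update (GIBU) [2], uses the mechanism behind each report. Their compound-mechanism estimators use only the average $A[n]$ of the mechanisms.

Even $A[n]$ may be unavailable. A privacy level is a setting on the user's device, and declaring it tells the collector how much she has to hide. She may also add more noise exactly when she is in a sensitive place. We therefore ask: *can the distribution be reconstructed if the users never declare their levels, and at what cost?*

Table 1 gives the answer. The decisive information lies in the reports that fall outside the alphabet, which are the ones that truncation removes.

**Table 1.** Minimax error for a fixed alphabet, with undisclosed levels in a known interval $[\varepsilon_{\min},\varepsilon_{\max}]\subset(0,\infty)$.

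| Mechanism | Levels independent of the secrets | Levels may depend on the secrets |
|---|---|---|
| $k$-RR, truncated geometric | no consistent estimator | no consistent estimator |
| Linear geometric, untruncated, $k\ge3$ | $n^{-\gamma_k/2+o(1)}$ | no consistent estimator |
| Planar geometric, untruncated | $n^{-1/2+o(1)}$ | $n^{-1/2+o(1)}$ |

Recent guarantees for the iterative Bayesian update (IBU) [3], for heterogeneous local privacy [4] and for Laplace noise [5] assume known mechanisms. Chaudhuri and Courtade [6] allow privacy demands to be correlated with the data, but their curator is trusted and sees the demands.

In statistical terms, our problem is blind deconvolution. Butucea and Matias [7] treat one unknown noise scale. Gassiat, Le Corff and Lehéricy [8] treat unknown noise that is independent of the signal and splits into two independent blocks of coordinates. Neither assumption holds in our planar problem. On the line, the closest results use the symmetry of the noise to recover the phase of the signal's Fourier transform [9, 10]. This determines a finite sequence that has no reciprocal pairs of zeros [9], but it cannot separate distributions that are symmetric about the same point. We cover all distributions, and show that those pairs of zeros determine the rate. To our knowledge, the rates in Table 1 are new.

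### 1.1 Contributions

- We show that undisclosed levels rule out reconstruction under $k$-RR and the truncated geometric mechanisms (Proposition 1). The same holds for the untruncated linear mechanism when levels depend on the secrets and $k\ge3$ (Proposition 2).
- For the untruncated planar mechanism, we prove that IBU on an enlarged alphabet has error $n^{-1/2+o(1)}$, whatever rules the users follow to pick levels in the given interval (Theorem 1).
- For the untruncated linear mechanism with levels independent of the secrets, we prove identification with no restriction on the levels (Theorem 2).
- For that setting, with levels in the given interval, we determine the local and global minimax exponents and attain them by a linear program (Theorem 3, Corollary 1).

All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Geometric mechanisms

Let $\mathcal X$ be the alphabet of secrets, with $|\mathcal X|=k\ge2$.

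In the linear case, $\mathcal X=\{0,\dots,k-1\}$. The *linear geometric mechanism* [11] with level $\varepsilon$ adds noise with distribution
$$G^\alpha_z=\frac{1-\alpha}{1+\alpha}\,\alpha^{|z|},\qquad z\in\mathbb Z,\quad \alpha=e^{-\varepsilon}.$$

In the planar case, $\mathcal X$ is any finite subset of $\mathbb Z^2$. The *planar geometric mechanism* [1] reports $z\in\mathbb Z^2$ from $x$ with probability $\lambda_\varepsilon e^{-\varepsilon|z-x|}$. Here $|\cdot|$ is the Euclidean norm and $\lambda_\varepsilon\le1$ is the normalizing constant.

The *truncated* versions move each report to its nearest point in $\mathcal X$. Mechanisms are untruncated unless we say otherwise.

### 2.2 Generating functions

We identify a sequence $f$ on $\mathbb Z$ with $f(t)=\sum_z f_zt^z$, so that convolution is written as a product. Put
$$\Lambda(t)=2-t-t^{-1},\qquad v(\alpha)=\frac{\alpha}{(1-\alpha)^2}.$$
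Summing the geometric series gives
$$G^\alpha(t)=\frac{(1-\alpha)^2}{(1-\alpha t)(1-\alpha/t)}=\frac1{1+v(\alpha)\Lambda(t)}.\tag{1}$$
We use the same definition for complex $\alpha$ with $|\alpha|<1$. In particular $G^0=1$. For a measure $\nu$ we write $G^\nu=\int G^\alpha\,\nu(d\alpha)$.

### 2.3 The two-constants theorem

We use the following form of the maximum principle [12, §4.3]. Let $f$ be holomorphic in a bounded open set and continuous on its closure. Let $\omega$ be a bounded harmonic function on this set whose boundary limits are $0$ or $1$, except at finitely many points. If $|f|\le M_0$ where $\omega=0$ and $|f|\le M_1$ where $\omega=1$, then
$$|f|\le M_0^{1-\omega}M_1^{\omega}\tag{2}$$
throughout the set.

## 3. Local privacy model with undisclosed levels

The secrets $X^1,\dots,X^n$ are i.i.d. with distribution $\theta$ on $\mathcal X$. User $i$ applies a mechanism from a known family, at a level $\varepsilon_i$, and reports $Z^i$. The collector sees the reports and knows that $\varepsilon_i\in[\varepsilon_{\min},\varepsilon_{\max}]$, where $0<\varepsilon_{\min}<\varepsilon_{\max}<\infty$. We distinguish two models.

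- **Independent choice.** The levels form an arbitrary fixed sequence. This is the model of [1] with the levels withheld.
- **Dependent choice.** The pairs $(X^i,\varepsilon_i)$ are independent across users. The conditional law of $\varepsilon_i$ given $X^i$ is arbitrary and may vary with $i$.

We write $q[n]$ for the empirical distribution of the reports and $m=\mathbf E\,q[n]$. The error is $\mathbf E\|\hat\theta-\theta\|_1$. On a fixed alphabet it is equivalent, up to constants, to the earth mover's error used in [1]. The minimax error takes the worst case over $\theta$ and over the users' choices.

Constants $C,c>0$ may depend on $\mathcal X$, the interval of levels and any explicitly fixed parameters. They never depend on $n$ or on the users' choices.

Even with a known level, the minimax error is at least $cn^{-1/2}$. Indeed, two distributions at distance $cn^{-1/2}$ near a given point of full support cannot be reliably distinguished from the secrets themselves.

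## 4. Cases where reconstruction is impossible

The first obstruction applies when reports and secrets share an alphabet.

**Proposition 1.** *Let $\varepsilon\mapsto A^\varepsilon$ be a continuous, non-constant family of $k\times k$ stochastic matrices on $[\varepsilon_{\min},\varepsilon_{\max}]$. There are distributions $\theta\ne\theta'$ and levels $\varepsilon,\varepsilon'$ with $\theta A^\varepsilon=\theta'A^{\varepsilon'}$.*

This covers $k$-RR and both truncated geometric mechanisms. No estimator is consistent for them, even if all users share one undisclosed level.

The second obstruction survives the removal of truncation.

**Proposition 2.** *Consider the linear geometric mechanism with $k\ge3$ and dependent choice. For any two distinct levels, there are two populations that use only these levels, have different distributions of secrets, and have the same distribution of reports.*

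## 5. Estimation under planar geometric mechanisms

In the plane, the collector can treat the level as part of the secret. Let $\Gamma$ consist of $n+1$ equally spaced levels from $\varepsilon_{\min}$ to $\varepsilon_{\max}$. Consider the known mechanism on the alphabet $\mathcal X\times\Gamma$ that maps $(x,\varepsilon)$ to $z$ with probability $\lambda_\varepsilon e^{-\varepsilon|z-x|}$. IBU converges to a maximum likelihood estimate on this alphabet [2]. Let $\hat\theta$ be the $\mathcal X$-marginal of any such estimate.

**Theorem 1.** *Consider the planar geometric mechanism with dependent choice. For every $\kappa>0$,*
$$\mathbf E\|\hat\theta-\theta\|_1\le Cn^{-1/2+\kappa},$$
*uniformly over $\theta$ and the users' rules.*

Thus undisclosed levels cost nothing in the exponent. The reason is the following lemma, which separates a sum of radial functions observed only on the grid.

**Lemma 1.** *For $x\in\mathcal X$, let $f_x(r)=\int e^{-\varepsilon r}\rho_x(d\varepsilon)$, where $\rho_x$ is a signed measure on $[\varepsilon_{\min},\varepsilon_{\max}]$ of total variation at most $1$. Suppose that $\eta>0$ and*
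$$\Big|\sum_{x\in\mathcal X} f_x(|z-x|)\Big|\le\eta\,e^{-\varepsilon_{\min}|z|/3}\qquad\text{for all }z\in\mathbb Z^2.$$
*Then for every $\kappa\in(0,1)$ and every $x$, we have $\sum_{z\in\mathbb Z^2}|f_x(|z|)|\le C\eta^{1-\kappa}$, with $C$ independent of $\eta$ and of the measures $\rho_x$.*

Seen from far away in a direction $e$, the source $x$ is displaced by $e\cdot x$. The plane has enough directions to separate all the sources, whereas the line has only two. The proof applies this observation at distances of order $\log(1/\eta)$ and then continues analytically back to the alphabet.

## 6. Estimation under linear geometric mechanisms

In this section we assume independent choice. With $\alpha_i=e^{-\varepsilon_i}$, the compound mechanism is convolution with $G[n]=\frac1n\sum_iG^{\alpha_i}$. Hence $m=\theta\,G[n]$, and both factors are unknown.

### 6.1 Identification

**Theorem 2.** *Let $\nu,\nu'$ be any probability measures on $[0,1)$, and let $\theta,\theta'$ be distributions on $\mathcal X$. If $\theta G^\nu=\theta'G^{\nu'}$, then $\theta=\theta'$ and $G^\nu=G^{\nu'}$.*

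When the level is known, truncating a linear geometric report loses no information about $\theta$, since all reports at or beyond an endpoint have proportional likelihoods. By Proposition 1 and Theorem 2, the same operation destroys identification when the level is undisclosed.

### 6.2 Blind compound-mechanism inversion

Put $a=e^{-\varepsilon_{\max}}$, $b=e^{-\varepsilon_{\min}}$ and $I=[a,b]$. The equation $m=\theta G[n]$ is bilinear in the unknowns. However, the *inverse* of $G[n]$ lies in a simple convex set. Let $\mathcal H$ be the set of filters
$$h=1+\Lambda\sum_{\alpha\in\{0\}\cup I}w_\alpha G^\alpha,\qquad w_\alpha\ge0,\quad\sum_\alpha w_\alpha\le v(b),\tag{3}$$
with finitely many nonzero weights.

**Lemma 2.** *There is $h\in\mathcal H$ with $h\,G[n]=1$.*

This is a finite form of the classical description of reciprocals of Stieltjes functions [13, Ch. 7].

Let $\mathcal H_n$ be the set of filters (3) whose weights lie on $0$ and on $n+1$ equally spaced points from $a$ to $b$. Define
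$$\|f\|=\sum_z|f_z|\,b^{-|z|/2}.$$
Our estimator chooses the filter that best moves the reports back into the alphabet:
$$(\hat h,\hat\theta)\in\operatorname*{argmin}\big\{\|h\,q[n]-\phi\|:\ h\in\mathcal H_n,\ \phi\text{ a distribution on }\mathcal X\big\}.\tag{4}$$

Dropping the terms with $|z|>2\max_i|Z^i|+C\log(2n)$ changes the objective by at most $1/n$, which the proof tolerates. What remains is a finite linear program. Fitting an inverse filter under a support constraint is an idea from image restoration [14].

### 6.3 The rate of estimation

Regard $\theta(t)$ as a polynomial of formal degree $k-1$ on the Riemann sphere, so that $\infty$ is a root when $\theta_{k-1}=0$. No root lies in $(0,\infty)$. Call a root $\tau$ *mirrored* if $1/\tau$ is also a root.

Let $u$ be the harmonic function on the slit disc
$$\Omega=\{|t|<\sqrt b\}\setminus I$$
with boundary values $1$ on the circle and $0$ on $I$. Extend it continuously to the sphere by setting $u=1$ on $\sqrt b\le|t|\le1/\sqrt b$ and $u(1/t)=u(t)$. Define
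$$\gamma(\theta)=\min\{u(\tau):\tau\text{ is a mirrored root of }\theta\},\qquad\gamma_k=\inf_\theta\gamma(\theta),$$
with $\gamma(\theta)=1$ if there is no mirrored root.

**Theorem 3.** *Consider the linear geometric mechanism with independent choice. Fix $\kappa>0$ and a distribution $\theta^\circ$.*

1. *There is a neighbourhood $U$ of $\theta^\circ$ such that the estimator (4) has error at most $Cn^{-\gamma(\theta^\circ)/2+\kappa}$, for all $\theta\in U$ and all sequences of levels.*
2. *If $\theta^\circ$ has full support, then for every neighbourhood $U$ of $\theta^\circ$, every estimator has error at least $cn^{-\gamma(\theta^\circ)/2-\kappa}$ for some $\theta\in U$ and some sequence of levels.*
3. *The minimax error over all distributions is $n^{-\gamma_k/2+o(1)}$, and (4) attains it.*

The estimator does not need to know $\gamma(\theta)$. Almost every distribution has no mirrored root, and so is estimated with error $n^{-1/2+o(1)}$. The same rate holds for the binomial distribution in the experiments of [1], whose only root is $-1$. The worst case is much slower.

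**Corollary 1.** *If $k=2\ell+1\ge3$, then*
$$\gamma_k=\min_{0\le r\le\sqrt b}u\big(re^{i\pi/\ell}\big).$$
*For all $k\ge3$ we have $\gamma_k<1$ and $c/k\le\gamma_k\le C/k$, where $c$ and $C$ depend only on the interval of levels.*

So on the line, any interval of uncertainty about the levels, however short, costs a power of $n$ in the worst case.

Power laws of this kind are familiar in analytic continuation; see [15]. Our lower bound uses duality together with a complex interpolation inequality, as Polyanskiy, Suresh and Wu [16] do for population recovery.

## 7. Conclusion

Whether users must declare their privacy levels depends on the mechanism. For $k$-RR and the truncated geometric mechanisms, the collector needs some information about the levels. For untruncated geometric mechanisms, the reports can supply it. In the plane this holds with the optimal exponent, even when the levels depend on the secrets. On the line it requires independent choice, and the rate is governed by the mirrored roots of the distribution.

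These results are asymptotic for a fixed alphabet. Our constants come partly from compactness and may grow quickly with $k$, and we have not determined the $n^{o(1)}$ factors. We also make no claim that an undeclared level is formally protected. A user whose level depends on her secret must evaluate the privacy of the resulting channel as a whole.

## Appendix A. Proofs for Section 4

**Proof of Proposition 1.** Suppose that some $A^\varepsilon$ is singular. A nonzero vector $w$ with $wA^\varepsilon=0$ has sum zero, because $A^\varepsilon$ is stochastic. Adding a small multiple of $w$ to the uniform distribution gives the required pair.

Otherwise, choose $\varepsilon'$ near which the family is not constant. There are levels $\varepsilon$ for which $T=A^\varepsilon(A^{\varepsilon'})^{-1}$ is arbitrarily close to the identity but different from it. The rows of $T$ sum to one. The distributions near the uniform one span $\mathbb R^k$, so one of them satisfies $\theta T\ne\theta$. Then $\theta'=\theta T$ is a distribution and $\theta'A^{\varepsilon'}=\theta A^\varepsilon$. ∎

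**Proof of Proposition 2.** Let $\alpha\ne\alpha'$ correspond to the two levels. Put $v=v(\alpha)$, $v'=v(\alpha')$ and $N=1+2v+2v'$.

In the first population, the secret $1$ has probability $(1+2v)/N$ and its holders use $\alpha$. The secrets $0$ and $2$ each have probability $v'/N$ and their holders use $\alpha'$. By (1), $(1+2v)G^\alpha=1+v(t+t^{-1})G^\alpha$. The reports therefore have generating function
$$\frac tN\Big[1+(t+t^{-1})\big(vG^\alpha+v'G^{\alpha'}\big)\Big].$$
Exchanging $\alpha$ and $\alpha'$ preserves this expression and changes the probability of the secret $1$. ∎

## Appendix B. Proofs for Section 5

We first record a fact about exponentials.

**Fact.** *For any complex $\tau\ne0$, the functions $e\mapsto\exp(\tau\,e\cdot x)$, $x\in\mathcal X$, are linearly independent on the unit circle.*

Write $e=(\cos\varphi,\sin\varphi)$. A linear relation for real $\varphi$ extends to all complex $\varphi$. At $\varphi=\varphi_0-iy$, as $y\to\infty$, the real part of the exponent is
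$$\tfrac12\exp(y)\,\mathrm{Re}\big(\tau\exp(i\varphi_0)(x_1-ix_2)\big)+o(1).$$
Choose $\varphi_0$ so that the coefficients of $\exp(y)$ are distinct for distinct $x$. Among the terms that occur in the relation, one then dominates all the others, which is impossible.

**Proof of Lemma 1.** The sum to be bounded is at most a constant, so we may assume that $L=\log(1/\eta)\ge1$. Put $s=\varepsilon_{\min}/6$ and fix $0<\sigma<\min(s,1/2)$. For $\mathrm{Re}\,r>0$, define
$$w(r)=\exp(sr)\,(r/L)^{\sigma L},\qquad g_x=wf_x,\qquad M=\max_x\sup_{r>0}|g_x(r)|.$$
We have $|w(r)|\le\exp(2s|r|)$ and $|f_x(r)|\le\exp(-6s\,\mathrm{Re}\,r)$. Hence
$$|g_x(r)|\le1\qquad\text{whenever }|r|\le3\,\mathrm{Re}\,r.\tag{5}$$
Also, $g_x(r)$ tends to zero as $r\to0$ and as $r\to\infty$ along the positive axis, so $M$ is attained.

We claim that $M\le C\eta$, with $C$ depending on $\sigma$. Suppose not, and take a sequence of instances with $M/\eta\to\infty$. Since $M\le1$, we have $L\to\infty$. All limits in Steps 1–3 are along subsequences.

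*Step 1: a limit at the maximum.* Let $r_0$ be a point where $M$ is attained. Since $\exp(-L)\le M\le(r_0/L)^{\sigma L}$, we have
$$r_0\ge L\exp(-1/\sigma).$$
Apply (2) in the upper and lower half-discs of radius $r_0/2$ centred at $r_0$. On the diameter $|g_x|\le M$, and on the semicircles $|g_x|\le1$ by (5). At $r_0+\zeta$ with $|\zeta|\le r_0/4$, the harmonic measure of the semicircle is at most $C|\mathrm{Im}\,\zeta|/r_0$. Therefore
$$|g_x(r_0+\zeta)|\le M\exp\big(CL|\mathrm{Im}\,\zeta|/r_0\big)\le M\exp\big(C'|\mathrm{Im}\,\zeta|\big),$$
where $C'$ depends on $\sigma$.

By Montel's theorem, $g_x(r_0+\cdot)/M$ converges locally uniformly to an entire function $F_x$. These functions satisfy $|F_x|\le1$ on $\mathbb R$ and $\max_x|F_x(0)|=1$.

The bounded sequence $s+\sigma L/r_0$ may be assumed to converge to some $\beta\ge s>0$. Since $L/r_0^2\to0$, we get $w(r_0)/w(r_0+t)\to\exp(-\beta t)$. Thus, locally uniformly in real $t$,
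$$\frac{w(r_0)}M\,f_x(r_0+t)\longrightarrow \exp(-\beta t)F_x(t).\tag{6}$$

*Step 2: one relation in each direction.* Fix a unit vector $e$ of irrational slope. Let $z^0$ be a grid point nearest to $r_0e$, and assume that $z^0-r_0e\to p$. For each fixed $y\in\mathbb Z^2$,
$$|z^0+y-x|-r_0\longrightarrow e\cdot(p+y)-e\cdot x.$$
Multiply the hypothesis of the lemma at $z=z^0+y$ by $w(r_0)/M$. The right side is at most $(\eta/M)\exp(2s(r_0-|z^0+y|))$, which tends to zero. By (6),
$$\sum_x\exp(\beta\,e\cdot x)\,F_x(t-e\cdot x)=0\tag{7}$$
for $t=e\cdot(p+y)$. These values of $t$ are dense in $\mathbb R$. By continuity, (7) holds for all real $t$ and all unit vectors $e$.

*Step 3: the relations force $F_x=0$.* Take Fourier transforms in (7), in the sense of tempered distributions:
$$\sum_x\exp\big((\beta-i\xi)\,e\cdot x\big)\,\widehat F_x(\xi)=0.$$
Fix $\xi_0\in\mathbb R$. Since $\beta-i\xi_0\ne0$, the Fact gives $k$ directions for which the coefficient matrix is invertible at $\xi_0$. It has a smooth inverse near $\xi_0$, so every $\widehat F_x$ vanishes near $\xi_0$. As $\xi_0$ is arbitrary, every $F_x$ is zero. This contradicts Step 1 and proves the claim.

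*Step 4: continuation to small radii.* The claim gives
$$|f_x(r)|\le C\eta^{1-\sigma\log(1/\sigma)}\exp(-sr)\qquad(r\ge\sigma L).\tag{8}$$
Consider the disc $|r-\sigma L|<L$, slit along $[\sigma L,\sigma L+L]$. The function $f_x$ is entire, satisfies (8) on the slit, and is at most $\eta^{-2\varepsilon_{\max}}$ in modulus on the circle.

By scaling, the harmonic measure of the circle at points of $[0,\sigma L]$ is at most a number $\omega_\sigma$ that does not depend on $L$. Harmonic measure is continuous at the tip of the slit, so $\omega_\sigma\to0$ as $\sigma\to0$. By (2),
$$|f_x(r)|\le C\eta^{(1-\sigma\log(1/\sigma))(1-\omega_\sigma)-2\varepsilon_{\max}\omega_\sigma}\qquad(0\le r\le\sigma L).$$

Choose $\sigma$ so that this exponent and the one in (8) both exceed $1-\kappa/2$. There are $O(L^2)$ grid points with $|z|\le\sigma L$, and (8) is summable over the others. The lemma follows. ∎

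**Proof of Theorem 1.** Let $\mu$ be the average over users of the laws of $(X^i,\varepsilon_i)$. Let $\mu'$ be obtained from $\mu$ by rounding levels to $\Gamma$. Both have $\mathcal X$-marginal $\theta$. Let $\hat\mu$ be the maximum likelihood estimate, and let $m,m',\hat m$ be the distributions of reports under $\mu,\mu',\hat\mu$.

Each of the three is at most $Ce^{-\varepsilon_{\min}|z|}$ at $z$. The logarithm of $\lambda_\varepsilon e^{-\varepsilon|z-x|}$ is $C(1+|z|)$-Lipschitz in $\varepsilon$, so
$$|\log(m_z/m'_z)|\le C(1+|z|)/n.\tag{9}$$

We use the standard midpoint comparison for convex models [17]. Write $q=q[n]$ and
$$D=\sum_z\frac{(\hat m_z-m'_z)^2}{\hat m_z+m'_z}.$$
Since $(\hat m+m')/2$ belongs to the model,
$$0\le\sum_zq_z\log\frac{2\hat m_z}{\hat m_z+m'_z}\le\sum_zq_z\frac{\hat m_z-m'_z}{\hat m_z+m'_z}=\sum_z(q_z-m'_z)\frac{\hat m_z-m'_z}{\hat m_z+m'_z}-\frac D2.$$
Split the last sum at $|z|=N$ and apply Cauchy–Schwarz to the inner part. This gives $D/2\le S\sqrt D+T$, where
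$$S^2=\sum_{|z|\le N}\frac{(q_z-m'_z)^2}{m'_z},\qquad T=\sum_{|z|>N}(q_z+m'_z).$$
Hence $D\le4S^2+4T$.

Take $N=C\log n$ with $C$ large enough that $\mathbf ET=O(1/n)$. Since $\mathrm{Var}\,q_z\le m_z/n$, (9) gives $\mathbf ES^2=O(N^2/n)$. Thus $\mathbf ED\le C(\log n)^2/n$.

Finally,
$$|\hat m_z-m'_z|\le\sqrt{D(\hat m_z+m'_z)}\le C\sqrt D\,e^{-\varepsilon_{\min}|z|/2}.$$
Apply Lemma 1 with $\rho_x(d\varepsilon)=\frac12\lambda_\varepsilon(\hat\mu-\mu')(x,d\varepsilon)$. For this choice, $\sum_zf_x(|z|)=(\hat\theta_x-\theta_x)/2$. We obtain $\|\hat\theta-\theta\|_1\le CD^{(1-\kappa)/2}$ for every $\kappa\in(0,1)$. Jensen's inequality completes the proof. ∎

## Appendix C. Proofs for Section 6

The norm $\|\cdot\|$ satisfies $\|fg\|\le\|f\|\,\|g\|$, and $|f(t)|\le\|f\|$ on the annulus $\sqrt b\le|t|\le1/\sqrt b$. In this norm, the map $\alpha\mapsto G^\alpha$ is bounded and Lipschitz on $I$, and $\mathcal H$ is bounded. For a function attached to the alphabet, we write $f^*(t)=t^{k-1}f(1/t)$.

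### C.1 Identification and the inverse filter

**Proof of Theorem 2.** If $t\notin[0,\infty)$, then $\Lambda(t)\notin(-\infty,0]$. By (1), $G^\nu$ is therefore holomorphic on $\mathbb C\setminus[0,\infty)$. It has no zero there, because the numbers $1/(1+v\Lambda(t))$, $v\ge0$, lie in a common open half-plane. The same holds for $G^{\nu'}$.

The identity $\theta G^\nu=\theta'G^{\nu'}$ extends from the unit circle to this domain. Neither polynomial has a positive root, so $\theta$ and $\theta'$ have the same nonzero finite roots, with multiplicities. Since both equal $1$ at $t=1$, we get $\theta'(t)=t^j\theta(t)$ for an integer $j$. But $t^j=G^\nu/G^{\nu'}$ is invariant under $t\mapsto1/t$, so $j=0$. ∎

**Proof of Lemma 2.** As a function of $s=\Lambda(t)$, the compound mechanism is
$$G(s)=\sum_{j=1}^J\frac{p_j}{1+v_js},\qquad v(a)\le v_1<\dots<v_J\le v(b),$$
with positive $p_j$ summing to one.

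Between consecutive poles, $G$ decreases from $+\infty$ to $-\infty$. Its $J-1$ zeros are therefore simple and have the form $-1/y_j$, with $v_j<y_j<v_{j+1}$.

The rational function $(1/G(s)-1)/s$ has poles only at these zeros, with residues $-y_j/G'(-1/y_j)>0$. At infinity it tends to $w_0=(\sum_jp_j/v_j)^{-1}>0$. Hence
$$\frac{1/G(s)-1}{s}=w_0+\sum_{j<J}\frac{w_j}{1+y_js},\qquad w_j>0.$$
Letting $s\to0$ gives $w_0+\sum_jw_j=\sum_jp_jv_j\le v(b)$. Each $y_j$ equals $v(\alpha)$ for some $\alpha\in I$, so $1/G$ has the form (3). ∎

### C.2 The upper bound

**Lemma 3.** *Fix $\theta^\circ$ and $0<\gamma'<\gamma(\theta^\circ)$. There is a neighbourhood $U$ of $\theta^\circ$ such that*
$$\|\phi-\theta\|_1\le C\,\|hG^\nu\theta-\phi\|^{\gamma'}$$
*for all $\theta\in U$, all distributions $\phi$ on $\mathcal X$, all $h\in\mathcal H$ and all probability measures $\nu$ on $I$.*

**Proof.** Put $g=hG^\nu$, $E=g\theta-\phi$ and $\eta=\|E\|$. We may assume that $\eta\le1$.

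For $\alpha\in I$, both $G^\alpha$ and $\Lambda G^\alpha=(1-G^\alpha)/v(\alpha)$ are holomorphic on the sphere minus $I\cup I^{-1}$. They are locally bounded there, uniformly in $\alpha$. The same is therefore true of
$$g=G^\nu+(\Lambda G^\nu)\sum_\alpha w_\alpha G^\alpha,$$
uniformly in $h$ and $\nu$. Also $g(1/t)=g(t)$, so $E^*=g\theta^*-\phi^*$.

*Step 1: two estimates.* The functions $E$ and $E^*$ are holomorphic in $\Omega$ and are at most $\eta$ in modulus on $|t|=\sqrt b$. For fixed small $\delta>0$, they are bounded by a constant on the level set $\{u=\delta\}$ in $\Omega$. Apply (2) on $\{t\in\Omega:u(t)>\delta\}$ with $\omega=(u-\delta)/(1-\delta)$. It gives $|E|,|E^*|\le C\eta^{u-\delta}$ there.

On the annulus we have $|E|\le\eta$, and beyond it we use $E(t)=t^{k-1}E^*(1/t)$. Thus
$$|E|\le C\eta^{\gamma'}\quad\text{on every compact subset of }\mathbb C\text{ on which }u>\gamma'.\tag{10}$$

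Next, $W=\theta\phi^*-\theta^*\phi=\theta^*E-\theta E^*$ is a polynomial of degree at most $2k-2$. It is at most $2\eta$ in modulus on the unit circle. Hence
$$|W|\le C\eta\quad\text{on every compact subset of }\mathbb C.\tag{11}$$

*Step 2: the ratio near each root.* Around the distinct roots $\tau_j$ of $\theta^\circ$, choose disjoint closed discs $D_j$ on the sphere. Their boundaries should avoid $\infty$, and the discs should avoid a fixed closed disc $V$ around $1$. Take them small enough that:

- if $\tau_j$ is mirrored, then $u>\gamma'$ on $D_j$;
- otherwise, $\theta^\circ$ has no root in $1/D_j$.

Choose $U$ so that every $\theta\in U$ has all its roots in the interiors of the discs, and satisfies $|\theta|\ge c$ on their boundaries. For non-mirrored $\tau_j$, require also that $\theta$ has no root in $1/D_j$ and that $|\theta^*|\ge c$ on $\partial D_j$.

The rational function $R=\phi/\theta$ has poles only in the discs. It has two representations:
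$$R=g-\frac E\theta,\qquad R(t)=R(1/t)-\frac{W(t)}{\theta(t)\theta^*(t)}.$$
Use the first with (10) when $\tau_j$ is mirrored, and the second with (11) otherwise. In both cases, $R$ differs on $\partial D_j$ by at most $C\eta^{\gamma'}$ from a function holomorphic on $D_j$.

*Step 3: summing over the roots.* For $t\in V$, the residue theorem on the sphere gives
$$R(t)-R(1)=-\frac1{2\pi i}\sum_j\oint_{\partial D_j}R(\zeta)\Big(\frac1{\zeta-t}-\frac1{\zeta-1}\Big)d\zeta.$$
The differential form multiplying $R$ is holomorphic on every $D_j$, including at $\infty$. The holomorphic functions from Step 2 therefore contribute nothing.

Since $R(1)=1$, we get $|R-1|\le C\eta^{\gamma'}$ on $V$, and so $|\phi-\theta|\le C\eta^{\gamma'}$ on $V$. All norms on polynomials of degree less than $k$ are equivalent, which proves the lemma. ∎

**Proof of Theorem 3(1).** We have $m_z\le Cb^{|z|}$ and
$$\mathbf E|q[n]_z-m_z|\le\min\big(\sqrt{m_z/n},\,2m_z\big).$$
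Use the first bound for $|z|\le\log n/\log(1/b)$ and the second for larger $|z|$. For $\xi=\|q[n]-m\|+1/n$, this gives $\mathbf E\xi\le C\log(2n)/\sqrt n$.

Round the filter of Lemma 2 to $h'\in\mathcal H_n$. Rounding changes it by $O(1/n)$ in norm, so $\|h'q[n]-\theta\|\le C\xi$. The optimal value in (4) is therefore at most $C\xi$, and
$$\|\hat h\,G[n]\,\theta-\hat\theta\|\le\|\hat h\,q[n]-\hat\theta\|+\|\hat h\|\,\|q[n]-m\|\le C\xi.$$
Lemma 3 and Jensen's inequality give $\mathbf E\|\hat\theta-\theta\|_1\le C(\mathbf E\xi)^{\gamma'}$. Take $\gamma'$ close enough to $\gamma(\theta^\circ)$. ∎

### C.3 The lower bound

The next lemma says that a small multiple of a mechanism with a complex parameter can be imitated by admissible ones.

**Lemma 4.** *Let $\tau\in\Omega$ and $u(\tau)<\gamma'<1$. For every $\delta\in(0,1)$ there is a complex measure $\mu$ on $I$, with $|\mu|(I)\le1$, such that*
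$$\|\delta G^\tau-G^\mu\|\le C\delta^{1/\gamma'}.$$

**Proof.** By the Hahn–Banach theorem, the distance from $\delta G^\tau$ to the convex set $\{G^\mu:|\mu|(I)\le1\}$ equals
$$\sup_F\Big(\delta|F(\tau)|-\max_I|F|\Big),\qquad F(\alpha)=\frac{1-\alpha}{1+\alpha}\sum_zc_z\alpha^{|z|},\quad|c_z|\le b^{-|z|/2}.$$
These functions $F$ are holomorphic in $|\alpha|<\sqrt b$, and they are uniformly bounded on compact subsets of this disc.

Put $\beta=u(\tau)/\gamma'<1$ and $y=\max_I|F|$. Apply (2) on $\{t\in\Omega:u(t)<\beta\}$ with $\omega=u/\beta$. It gives $|F(\tau)|\le C^{\gamma'}y^{1-\gamma'}$. By the weighted arithmetic–geometric mean inequality,
$$\delta|F(\tau)|\le(C\delta^{1/\gamma'})^{\gamma'}y^{1-\gamma'}\le C\delta^{1/\gamma'}+y.$$
The distance is thus at most $C\delta^{1/\gamma'}$, and some $\mu$ achieves twice this bound. ∎

**Proof of Theorem 3(2).** If $\gamma(\theta^\circ)=1$, the bound follows from the observation at the end of Section 3. Otherwise, choose a mirrored root $\tau$ with $u(\tau)=\gamma(\theta^\circ)$ and $|\tau|<\sqrt b$. Full support implies $\tau\ne0$. Fix $\gamma'\in(u(\tau),1)$.

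*Step 1: perturbing the distribution.* The roots $\tau$ and $1/\tau$ of $\theta^\circ$ cancel the two poles of $\Lambda G^\tau$. Hence $\theta^\circ\Lambda G^\tau$ is a polynomial of degree less than $k$. Let $\psi$ be its coefficientwise real part.

On the unit circle, $\psi=\theta^\circ\Lambda\,\mathrm{Re}\big(1/(1+v(\tau)\Lambda)\big)$. So $\psi(1)=0$ and $\psi\ne0$. Put
$$p(\alpha)=\frac1{v(\tau)-v(\alpha)},\qquad c_0=\frac1{3\max_I|p|},\qquad\theta'=\theta^\circ+c_0\delta\psi.$$
The function $p$ is finite on $I$ because $v$ is injective in the unit disc. For small $\delta$, $\theta'$ is a distribution in $U$, and $\|\theta'-\theta^\circ\|_1=c\delta$.

*Step 2: compensating with the levels.* Take $\mu$ from Lemma 4. Let $\nu$ be the probability measure obtained from $|\mu|/2$ by placing the remaining mass at $b$. Thus $|\mu|\le2\nu$ and $\nu(\{b\})\ge1/2$. Put $P=\int p\,d\nu$ and
$$\nu'=(1+c_0\delta\,\mathrm{Re}\,p)\,\nu-c_0\,\mathrm{Re}(P\mu).$$
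This measure is nonnegative, since $\nu'\ge\frac23\nu-\frac13|\mu|\ge0$.

By (1), $\Lambda G^\tau G^\alpha=p(\alpha)(G^\alpha-G^\tau)$. Integrating against $\nu$ gives, with coefficientwise real parts,
$$\theta'G^\nu-\theta^\circ G^{\nu'}=-c_0\,\theta^\circ\,\mathrm{Re}\big(P(\delta G^\tau-G^\mu)\big).$$
The right side has norm $O(\delta^{1/\gamma'})$. Evaluating at $t=1$ shows that $\nu'(I)=1+O(\delta^{1/\gamma'})$. We may therefore normalize $\nu'$ to a probability measure, and the difference $\Delta=\theta'G^\nu-\theta^\circ G^{\nu'}$ still satisfies $\|\Delta\|\le C\delta^{1/\gamma'}$.

*Step 3: testing.* The atom of $\nu$ at $b$ gives $(\theta'G^\nu)_z\ge cb^{|z|}$. Hence
$$\chi^2\big(\theta^\circ G^{\nu'},\theta'G^\nu\big)\le C\sum_z\Delta_z^2\,b^{-|z|}\le C\|\Delta\|^2\le C\delta^{2/\gamma'}.$$

Draw the parameters $\alpha_i$ independently of each other and of the secrets: from $\nu'$ under $\theta^\circ$, and from $\nu$ under $\theta'$. The reports are then i.i.d. under each hypothesis. For $\delta=cn^{-\gamma'/2}$ with small $c$, the two joint laws have total variation distance at most $1/2$.

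By Le Cam's two-point argument, every estimator has error at least $c\delta$ under one of the hypotheses, on average over the levels. It therefore has this error for some fixed sequence of levels. Take $\gamma'$ close enough to $\gamma(\theta^\circ)$. ∎

### C.4 The global exponent

**Proof of Theorem 3(3).** Finitely many neighbourhoods from part (1) cover the simplex, which gives the upper bound.

For the lower bound, let $\tau$ be a mirrored root of some $\theta$. It is also a root of the symmetric distribution $(\theta+\theta^*)/2$. Mixing in a small amount of the uniform distribution gives a symmetric distribution of full support with a root arbitrarily close to $\tau$. Every root of a symmetric distribution is mirrored. By continuity of $u$, $\gamma_k$ is the infimum of $\gamma$ over distributions of full support. Now apply part (2). ∎

**Proof of Corollary 1.** Let $k=2\ell+1$, and let $\tau=e^{y+i\varphi}$ be a mirrored root with $y\ne0$ and $|\varphi|\le\pi$. Adding $\tau^{-\ell}\theta(\tau)=0$ and $\tau^\ell\theta(1/\tau)=0$, and taking imaginary parts, gives
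$$\sum_x\theta_x\sinh\big((x-\ell)y\big)\sin\big((x-\ell)\varphi\big)=0.$$
If $0<|\varphi|<\pi/\ell$, all the coefficients of $\theta_x$ with $x\ne\ell$ have the same strict sign. Then $\theta(t)=t^\ell$, which does not vanish at $\tau$. The case $\varphi=0$ is also impossible. Thus $|\varphi|\ge\pi/\ell$.

By the minimum principle and symmetry under conjugation, the minimum of $u$ over this closed sector of the disc $|t|\le\sqrt b$ is attained on the radius of argument $\pi/\ell$. Conversely, for $r>0$, the point $re^{i\pi/\ell}$ is a mirrored root of the distribution proportional to $(t^\ell+r^\ell)(t^\ell+r^{-\ell})$. The point $0$ is a mirrored root of $t^\ell$. This proves the formula.

For its order of magnitude, write
$$\frac{2t-a-b}{b-a}=\cosh(g+i\vartheta),\qquad g\ge0.$$
The function $g(t)$ is harmonic off $I$, vanishes on $I$ and is positive on $|t|=\sqrt b$. By the maximum principle, $cg\le u\le Cg$ in $\Omega$.

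The inequality $|\cosh(g+i\vartheta)-\cos\vartheta|\le\sinh g$ gives $g(t)\ge c\,\mathrm{dist}(t,I)$ on the disc. Taking imaginary parts in the definition of $g$ gives $g(t)\le C|\mathrm{Im}\,t|$ near the midpoint of $I$. The radius of argument $\pi/\ell$ stays at distance at least $c/\ell$ from $I$, and it passes within $C/\ell$ of the midpoint. Hence $\gamma_k=\Theta(1/k)$ for odd $k$.

Appending a secret of probability zero preserves mirrored roots, so $\gamma_k$ is nonincreasing in $k$. This extends the estimate to even $k$. It also gives $\gamma_k\le\gamma_3\le u(0)<1$ for all $k\ge3$. ∎
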